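# A Note on the Smoothed Complexity of Fully Non-convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the worst case, an $\epsilon$-accurate solution of a non-convex composite problem with $n$ smooth components costs $\Theta(n+\sqrt n/\epsilon)$ stochastic first-order oracle (*SFO*) calls. The best online rate is $\epsilon^{-3/2}$. We show that both rates can be beaten once the objective is perturbed by a Gaussian linear term of any fixed size. Our method, Walk-SVRG, needs $n+\tilde{\mathcal O}(1/\epsilon)$ calls, and its online variant needs $\tilde{\mathcal O}(1/\epsilon)$. The regularizer may be any proper lower semicontinuous function, and no Hessian regularity or KL condition is used. We also prove a lower bound that nearly matches the dependence on both $\epsilon$ and the size of the perturbation.

## 1 Introduction

The object of this note is the problem

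$$\min_{x\in\mathbb R^d}F_v(x):=f(x)+g(x)-\langle v,x\rangle,\qquad f=\frac1n\sum_{i=1}^nf_i .$$

The gradients $\nabla f_i$ are $L$-Lipschitz, and neither $f$ nor $g$ need be convex. An adversary chooses the $f_i$ and $g$. Afterwards the *tilt* $v$ is drawn from $\mathcal N(0,\nu^2I)$.

For $v=0$ and weakly convex $g$, the method of [SMART+] has complexity $\mathcal O(n+n^{2/3}/\epsilon)$, and $\mathcal O(\epsilon^{-5/3})$ online. Recursive and nested estimators [Fang et al., Zhou et al.] lowered these rates to $n+\sqrt n/\epsilon$ and $\epsilon^{-3/2}$. [Xu et al.] obtained the lower rates for general non-convex regularizers. They are optimal under mean-squared smoothness [Fang et al., Zhou and Gu, Arjevani et al.], and the finite-sum rate remains optimal when every component is smooth [Peng et al.].

Faster convergence on typical problems is usually explained by the KL condition [Attouch et al.]. Semi-algebraic problems are indeed well behaved under almost every tilt [Drusvyatskiy et al.], but such results do not bound the constants. Smoothed analysis [Spielman and Teng] asks for bounds that are explicit in the noise level. It has been applied to zero-sum games [Anagnostides and Sandholm] and discussed for continuous optimization [Cortild and Cartis]. We know of no earlier work on the smoothed *SFO* complexity of the problem above.

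We nearly determine this complexity. Let $\Delta$ bound the expected initial gap (Assumption 2), let $\sigma^2$ be the online variance, and put

$$X=\frac{L\Delta}{\epsilon},\qquad \kappa=\frac{L\Delta}{\nu^2}.$$

We distinguish three settings.

1. There is no perturbation.
2. The objective is perturbed, and the algorithm sees only perturbed gradients.
3. The objective is perturbed, and the algorithm is also told $v$.

The table omits logarithms and takes $\kappa\ge1$. In its last row, $\alpha>0$ is arbitrary and $\kappa$ lies in the range given in Theorem 2.

| Settings | Offline | Online |
|---|---|---|
| (1), earlier work | $n+\sqrt n\,X$ | $\sigma^2/\epsilon+(\sigma/\sqrt\epsilon)X$ |
| (2), this work | $n+\sqrt d\,\kappa X$ | $\sigma^2/\epsilon+\sqrt d\,\kappa X$ |
| (3), this work | $n+\kappa X$ | $\sigma^2/\epsilon+\kappa X$ |
| Lower bound for (2) and (3), this work | $\min\{\sqrt n,\kappa\}X^{1-\alpha}$ | $\min\{\sigma/\sqrt\epsilon,\kappa\}X^{1-\alpha}$ |

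Thus smoothing replaces $\sqrt n$ by $\min\{\sqrt n,\kappa\}$, but it does not improve the exponent of $X$. The hard instances have polylogarithmic dimension, so on them the factor $\sqrt d$ is only logarithmic.

Several ingredients come from earlier work.

- Nested snapshots are due to [Zhou et al.]. The principle that random linear terms break ties underlies isolation lemmas [Beier and Vöcking]. Random-walk perturbations appear in online learning [Devroye et al.].
- The lower bound uses the zero-chain and soft-projection ideas of [Carmon et al.], and random phases as in [Rahimi and Recht]. It spreads a hidden direction over all components, as [Peng et al.] do.

Section 2 fixes the definitions and Section 3 describes the algorithm. Section 4 proves the upper and lower bounds. Section 5 treats the online case, and Section 6 concludes.

## 2 Preliminaries

**Assumption 1.** Each $f_i$ has $L$-Lipschitz gradient. The regularizer $g$ is proper and lower semicontinuous, and $g(x_0)<\infty$.

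**Assumption 2.** (*Smoothed Model*) The tilt is $v\sim\mathcal N(0,\nu^2I)$. With $\operatorname{gap}(u):=F_u(x_0)-\inf F_u$, we have $\mathbb E\operatorname{gap}(3v)\le\Delta$.

For example, if the domain of $g$ has diameter $R$, then $\Delta=\operatorname{gap}(0)+3\nu\sqrt dR$ is admissible. The function $\operatorname{gap}$ is convex, so Jensen's inequality gives

$$\mathbb E\operatorname{gap}(u)\le\Delta\quad\text{whenever }u\sim\mathcal N(0,t^2I),\ 0\le t\le3\nu. \tag{1}$$

**Definition 1.** (*Proximal Oracle*) A *PO* call returns a measurably selected point of
$$\operatorname{prox}_{\gamma g}(x)=\arg\min_y\Big\{g(y)+\frac1{2\gamma}\|y-x\|^2\Big\}.$$

By (1), $f+g$ is bounded below. Hence $g+\frac L2\|\cdot\|^2$ has an affine minorant. For $\gamma<1/L$ the proximal set is therefore nonempty, and its points grow at most linearly in $\|x\|$. This makes all iterates below square integrable.

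**Definition 2.** (*Gradient Mapping*) Let $\|\mathcal G_\gamma(x)\|$ be the largest value of $\|x-y\|/\gamma$ over $y\in\operatorname{prox}_{\gamma g}(x-\gamma(\nabla f(x)-v))$. A point $x$ is *$\epsilon$-accurate* if $\|\mathcal G_\gamma(x)\|^2\le\epsilon$ for every $\gamma\le1/(4L)$.

As usual in smoothed analysis, accuracy refers to the perturbed objective. For $g=0$ it means $\|\nabla f(x)-v\|^2\le\epsilon$.

**Definition 3.** (*SFO*) Given $i$ and $x$, the oracle returns $\nabla f_i(x)-v$.

## 3 Walk-SVRG Algorithm

The algorithm lets the tilt follow a random walk that arrives at $v$ at a uniformly random time. It keeps one snapshot at each dyadic distance scale. When the iterate leaves the ball around a snapshot, the algorithm waits for the tilt to move and then keeps the best of the points involved. Points are compared by *scores*, which record certified decrease, so no function values are needed.

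Fix $0<p<1/4$ and $0<\epsilon\le L\Delta$. Put $\Lambda=\lfloor\log_4N\rfloor+1$ and $H=6(\Lambda+2)\Delta$, where $N$ is the least positive integer with $N\ge800LH/(p\epsilon)$. Then $\Lambda=\mathcal O(\log(X/p))$ and $N=\mathcal O(\Lambda X/p)$. Set

$$\theta=\frac p{5N\sqrt d},\quad s=\nu\sqrt\theta,\quad r=\frac{2H}{pNs},\quad b=\Big\lceil32(\Lambda+1)^2(1+\ln2N)\frac{Lr^2N}\Delta\Big\rceil. \tag{2}$$

Let $\operatorname{Diff}_k(x,y)$ be the average of $\nabla f_i(x)-\nabla f_i(y)$ over $k$ fresh independent uniform indices.

**Algorithm 1** Walk-SVRG

1. Draw $K$ uniformly from $\{1,\dots,N\}$, and draw independent $\xi_1,\dots,\xi_K\sim\mathcal N(0,I)$. Set $\zeta_K=0$ and $\zeta_{t-1}=\zeta_t+s\xi_t$.
2. Store $\Lambda+2$ points $x=\tilde x_0=\dots=\tilde x_\Lambda=x_0$, each with score $0$. Set $\mu_0=\dots=\mu_\Lambda=\nabla f(x_0)-v$.
3. Run a clock through the ticks $t=1,\dots,K$. At the start of tick $t$, subtract $\langle\zeta_t-\zeta_{t-1},y-x_0\rangle$ from the score of each stored point $y$. Until the clock runs out, repeat whichever action applies.
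   - **Step** (one tick), if $\|x-\tilde x_j\|\le2^jr$ for all $j$. Compute $\mu=\mu_0+\operatorname{Diff}_b(x,\tilde x_0)$ and
     $$x^+\in\operatorname{prox}_{g/(2L)}\big(x-(\mu-\zeta_t)/(2L)\big).$$
     Replace $x$ by $x^+$ and lower its score by $\frac L4\|x^+-x\|^2$.
   - **Comparison** ($4^j$ ticks), if $j$ is the largest index with $\|x-\tilde x_j\|>2^jr$. At the last of these ticks, let $y$ have the lowest score among $x,\tilde x_0,\dots,\tilde x_j$. Overwrite all of these points and their scores with $y$ and its score. Set
     $$\mu_0=\dots=\mu_j=\mu_{j+1}+\operatorname{Diff}_{4^{j+1}b}(y,\tilde x_{j+1}).$$
4. Return $\hat x=x$.

Since $4^\Lambda>N$, a comparison at level $\Lambda$ is never completed. The algorithm is therefore well defined.

If $v$ is known, the *informed version* takes $\theta=1/(5N)$ in (2) and uses

$$\zeta_{t-1}=\zeta_t-\theta(v+\zeta_t)+s\sqrt{2-\theta}\,\xi_t .$$

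## 4 Convergence Results

**Theorem 1.** (*Upper Bound*) Under Assumptions 1 and 2, Walk-SVRG has the following properties.

- **Accuracy.** Its output is $\epsilon$-accurate with probability at least $1-4p$, over $v$ and the algorithm's randomness.
- **Complexity.** Every run makes $\mathcal O(\Lambda X/p)$ *PO* calls, and its number of *SFO* calls is
$$n+\mathcal O\Big(p^{-4}\Lambda^6\,(1+\kappa\sqrt d)\,\frac{L\Delta}\epsilon\Big).$$
- **Known Tilt.** The informed version has the same guarantees with $\sqrt d$ replaced by $1$.

**Theorem 2.** (*Lower Bound*) For every $\alpha\in(0,1)$ there are $c,C>0$ with the following property. Suppose that $X\ge C$ and $C\log^4X\le\kappa\le X$. Consider any randomized algorithm, which may know $v$, that makes at most

$$c\,\min\{\sqrt n,\kappa\}\,X^{1-\alpha}$$

*SFO* calls. Then some instance satisfying Assumptions 1 and 2, with $g=0$ and $d\le C\log^4X$, makes its output $\epsilon$-accurate with probability at most $0.1$.

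### 4.1 Outline of Proofs

Carrying a gradient estimate over a distance $a$ costs about $L^2a^2/\epsilon$ samples. The total cost is thus governed by the sum of squared displacements at each scale. In a long shallow valley this sum is much larger than the decrease of the objective.

Waiting restores the balance. If two points are $a$ apart and the tilt moves by an amount proportional to $a$, then choosing the better point gains an amount proportional to $a^2$ in expectation. The total gain is bounded, so comparisons occupy only a small fraction of the ticks. A uniformly random tick is then likely to be a short proximal step.

For the lower bound we build a counter with $D$ digits, each on its own length scale. It forces $M^D$ consecutive discoveries in a space of small dimension. Each coordinate of the counter is an average of sinusoids with random phases, and this averaging cancels the tilt.

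### 4.2 Proof of Theorem 1

We state three lemmas and prove them in Section 4.3.

**Lemma 1.** (*Reference Chain*) For either version of the algorithm there is a Gaussian Markov chain $v_0,\dots,v_{5N}$ such that:

- (a) $v_t\sim\mathcal N(0,\nu_t^2I)$ with $\nu_t^2\le2\nu^2$.
- (b) $\mathbb E[v_{t+1}\mid v_t]=(1-\theta_t)v_t$ for deterministic $\theta_t\in[0,\theta]$.
- (c) $\operatorname{Cov}(v_{t+k}\mid v_t)\succeq\frac12ks^2I$.
- (d) For each fixed $K\le N$, the laws of $(v_0,\dots,v_K)$ and $(v+\zeta_0,\dots,v+\zeta_K)$ are within total variation distance $p$.

The iterates and scores depend on $v$ and $\zeta$ only through the sums $v+\zeta_t$, and $K$ only determines when to stop. Define the *reference run* by putting $v_t$ in place of $v+\zeta_t$. This run starts no action after tick $N$. It finishes any pending comparison, omitting the final gradient estimate, and it updates scores until tick $5N$. There is enough time because $4^\Lambda\le4N$.

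In the reference run, let $e$ be the largest norm of the error of the estimate $\mu$ at any step. Let $Q_t\ge0$ be the amount by which the action completed at tick $t$ lowers the sum of all scores, with $Q_t=0$ if no action is completed.

**Lemma 2.** (*Variance Bound*) $\mathbb Ee^2\le L\Delta/N$.

**Lemma 3.** (*Total Decrease*) $\sum_{t=1}^{5N}\mathbb EQ_t\le H$.

Consider a comparison at level $j$, and condition on the history before its first tick. It lowers the sum of scores by at least the absolute difference between the final scores of $x$ and $\tilde x_j$. By Lemma 1(c), this difference is Gaussian with variance at least

$$\tfrac124^js^2\|x-\tilde x_j\|^2\ge\tfrac1216^js^2r^2.$$

A Gaussian variable of standard deviation $a$ has mean absolute value at least $a\sqrt{2/\pi}$. So the expected decrease is at least $4^jsr/2$, which is $sr/2$ per tick used. By Lemma 3, the expected number of ticks spent in comparisons is at most $2H/(sr)=pN$.

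Put $a^2=LH/(pN)$. A step with $L\|x^+-x\|>2a$ has $Q_t>H/(pN)$. The expected number of such steps is therefore at most $pN$. Lemma 2 also gives $\mathbb P(e>a)\le p$.

Now choose $K$ uniformly and independently of the reference run. With probability at least $1-3p$, tick $K$ is a step with $L\|x^+-x\|\le2a$ and gradient error at most $a$. By Lemma 1(d), the same event has probability at least $1-4p$ in the actual run.

On this event $\hat x=x^+$ and $\zeta_K=0$. Put $u=2L(x-x^+)-\mu$. Optimality of $x^+$ gives

$$g(y)\ge g(x^+)+\langle u,y-x^+\rangle-L\|y-x^+\|^2\quad\text{for all }y.$$

Any $y\in\operatorname{prox}_{\gamma g}(x^+-\gamma(\nabla f(x^+)-v))$ satisfies

$$g(y)+\langle\nabla f(x^+)-v,y-x^+\rangle+\frac1{2\gamma}\|y-x^+\|^2\le g(x^+).$$

For $\gamma\le1/(4L)$ we have $\frac1{2\gamma}-L\ge\frac1{4\gamma}$. The two inequalities then yield

$$\frac{\|y-x^+\|}\gamma\le4\|u+\nabla f(x^+)-v\|\le4\big(3L\|x^+-x\|+a\big)\le28a\le\sqrt\epsilon .$$

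This proves accuracy.

Each action makes at most $8b$ *SFO* calls per tick that it occupies, so the total is at most $n+8bN$. By (2),

$$bN\le N+\mathcal O\big(\Lambda^3Lr^2N^2/\Delta\big)=N+\mathcal O\big(\Lambda^5\kappa/(p^2\theta)\big).$$

Substituting $N$ and the two values of $\theta$ completes the proof. ∎

### 4.3 Proof of Lemmas 1–3

#### 4.3.1 Proof of Lemma 1

For Algorithm 1, take $v_{5N}\sim\mathcal N(0,\nu^2I)$ and $v_{t-1}=v_t+s\xi_t$ with independent standard Gaussian $\xi_t$. Then $\nu_t^2=\nu^2+(5N-t)s^2\le2\nu^2$. The chain is Markov in both directions. Gaussian conditioning gives $\theta_t=s^2/\nu_t^2$ and conditional covariance $ks^2(\nu_{t+k}^2/\nu_t^2)I$. This proves (a)–(c).

The two paths in (d) have the same conditional law given their last entry. Those entries have laws $\mathcal N(0,(1+q)\nu^2I)$ and $\mathcal N(0,\nu^2I)$, where $0\le q\le5N\theta=p/\sqrt d$. Their relative entropy is $\frac d2(q-\ln(1+q))\le p^2/4$. Pinsker's inequality gives (d).

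For the informed version, take the stationary chain $v_{t+1}=(1-\theta)v_t+s\sqrt{2-\theta}\,\xi_{t+1}$, whose marginals are $\mathcal N(0,\nu^2I)$. It is reversible, so the laws in (d) are equal. Its conditional variance after $k$ steps is $\nu^2(1-(1-\theta)^{2k})$. This is at least $ks^2/2$ because $k\theta\le1$. ∎

#### 4.3.2 Proof of Lemma 2

At all times,

$$\|\tilde x_i-\tilde x_k\|\le2^kr\qquad(i<k).$$

Indeed, the winner of a level-$j$ comparison is within $2^kr$ of $\tilde x_k$ for all $k>j$. If the winner is $x$, this follows from the maximality of $j$. If it is a snapshot, it follows by induction.

Hence every use of $\operatorname{Diff}_{4^kb}$ involves two points at distance at most $2^kr$. Its centered summands have norm at most $2^{k+1}Lr$.

We use the following inequality [Pinelis, Theorem 3.5]. If $Z_1,\dots,Z_B$ are independent centered vectors in a Hilbert space, each of norm at most $a$, then

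$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2Ba^2}\Big).$$

Conditionally on the past, the error of each use of $\operatorname{Diff}$ thus exceeds $t$ with probability at most $2\exp(-bt^2/(8L^2r^2))$. There are at most $N$ uses. A union bound and integration show that the largest such error $e_1$ satisfies

$$\mathbb Ee_1^2\le8L^2r^2(1+\ln2N)/b.$$

Let $e_0$ be the norm of the error of the initial estimate, which is zero in Algorithm 1. By induction, the error of $\mu_j$ is the initial error plus at most $\Lambda-j$ errors of $\operatorname{Diff}$. Therefore

$$\mathbb Ee^2\le2\mathbb Ee_0^2+2(\Lambda+1)^2\mathbb Ee_1^2\le2\mathbb Ee_0^2+\frac{L\Delta}{2N}. \tag{3}$$

This proves the lemma. ∎

#### 4.3.3 Proof of Lemma 3

For a step at tick $t$, proximal optimality and smoothness give

$$F_{v_t}(x^+)-F_{v_t}(x)\le e\|x^+-x\|-\frac L2\|x^+-x\|^2\le\frac{e^2}L-\frac L4\|x^+-x\|^2.$$

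The update at the start of a tick changes the score of $y$ by exactly the change in $F_{v_t}(y)-F_{v_t}(x_0)$. Comparisons only copy points together with their scores. So after tick $t$, the score $\varphi_t(y)$ of each stored point satisfies

$$\varphi_t(y)\ge F_{v_t}(y)-F_{v_t}(x_0)-Ne^2/L.$$

Since $F_{v_t}=F_{2v_t}+\langle v_t,\cdot\rangle$, this has two consequences:

$$\varphi_t(y)\ge-\operatorname{gap}(v_t)-Ne^2/L, \tag{4}$$

$$\langle v_t,y-x_0\rangle\le\varphi_t(y)+\operatorname{gap}(2v_t)+Ne^2/L. \tag{5}$$

Let $\Psi_t=\mathbb E\sum_y(\varphi_t(y)+2\Delta)$, where the sum runs over the $\Lambda+2$ stored points. By (1), (4) and Lemma 2, we have $\Psi_t\ge0$. Lemma 1(b), followed by (5) and the same two bounds, gives

$$\Psi_{t+1}=\Psi_t+\theta_t\,\mathbb E\sum_y\langle v_t,y-x_0\rangle-\mathbb EQ_{t+1}\le(1+\theta)\Psi_t-\mathbb EQ_{t+1}.$$

Since $5N\theta\le1$, iteration yields $\sum_t\mathbb EQ_t\le(1+\theta)^{5N}\Psi_0\le3\Psi_0=H$. ∎

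### 4.4 Proof of Theorem 2

We first build a normalized random instance with $n'$ components and $x_0=0$. Notation introduced here is local to Sections 4.4 and 4.5, and constants depend only on $\alpha$. Put

$$M=2^{\lceil26/\alpha\rceil},\quad\beta=2^{-8},\quad\lambda=2^{-13},\quad\tau=2^{-20},\quad\rho^2=\lambda/M,\quad a_\ell=\rho^{\ell-1}.$$

**Hidden vectors.** Consider the tree of words of length at most $D$ over $\{1,\dots,M\}$. It has $T=M^D$ leaves. Let $m=\lceil C_0\log(n'T)\rceil$ with $C_0$ large.

For each inner node $w\ne\emptyset$, draw $u_w\sim\mathcal N(0,I_m/m)$. For each leaf $w$, draw $u_{w,1},\dots,u_{w,n'}$ from the same law and set $u_w=\sum_iu_{w,i}/\sqrt{n'}$. All draws are independent.

Let $\mathcal A$ be the event that all these vectors have norm in $[1/2,2]$. Each one fails with probability at most $2e^{-m/4}$, so $\mathbb P(\mathcal A)\ge0.99$.

**The counter.** Its variable is $y=(y_1,\dots,y_D)$, where $y_\ell=(y_{\ell,1},\dots,y_{\ell,M})\in(\mathbb R^m)^M$. Let $\pi(y)=y/\sqrt{1+\|y\|^2}$. For a node $w$ of length $\ell$ with last letter $j$, write

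$$y_w=y_{\ell,j},\qquad z_w=\langle u_w,\pi(y_w)\rangle.$$

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,1]$, $S=1$ on $[2,\infty)$ and $S'\le2$. Put $\chi(z)=S(z/\beta)$ and $\psi(z)=\int_{-\infty}^zS(t/\tau)\,dt$.

For leaves set $E_w=1$ and $P_w=0$. For inner nodes set

$$U_{wj}=\prod_{i<j}\chi(z_{wi}),\qquad G_{wj}=U_{wj}(1-\chi(z_{wj})),\qquad E_w=\prod_{i\le M}\chi(z_{wi}),$$

$$R_w=\sum_j\Big[U_{wj}\psi(z_{wj})+\lambda G_{wj}E_{wj}(z_{wj}+2)\Big],\qquad P_w=R_w+\rho^2\sum_jG_{wj}P_{wj}.$$

The gates $G_{wj}$ select the first unfinished child of $w$. The factor $E_{wj}$ exposes that child's direction once its own children are finished.

Let $\Gamma_w$ be the product of the gates of all nonempty prefixes of $w$. By telescoping, $\sum_jG_{wj}\le1$. Hence $\sum_{|w|=\ell}\Gamma_w\le1$ for each $\ell$. Define

$$P=P_\emptyset=\sum_{w\text{ inner}}\rho^{2|w|}\Gamma_wR_w,\qquad W_i=\lambda a_D^2\sum_{w\text{ leaf}}\Gamma_w\big\langle\sqrt{n'}u_{w,i}-u_w,\pi(y_w)\big\rangle. \tag{6}$$

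Note that $\sum_iW_i=0$. We write $\nabla_\ell$ for the derivative in the block $y_\ell$.

**Lemma 4.** (*Derivative Bounds*) There is $A\ge1$, depending only on $M$, such that on $\mathcal A$ we have $0\le P_w\le4M$ and, for $\ell\le\ell'$,

$$\|\nabla_\ell P\|\le Aa_\ell^2,\qquad\|\nabla^2_{\ell\ell'}P\|\le Aa_{\ell'}^2,\qquad\|\nabla_\ell W_i\|,\ \|\nabla^2_{\ell\ell'}W_i\|\le A\sqrt{n'}a_D^2.$$

**The components.** Let $\eta=\tau/(9A^2)$ and $k=\lceil300DMm/\eta^4\rceil$. The optimization variable has coordinates $x_{\ell,q,t}$ with $\ell\le D$, $q\le Mm$ and $t\le k$. Its dimension is $\mathcal O(\log^4(n'T))$. With independent phases $\omega_{\ell,q,t}$, uniform on a period, define

$$Y_\ell(x)_q=\frac2{\eta k}\sum_{t=1}^k\sin\Big(\eta\sqrt{k/2}\,\frac{x_{\ell,q,t}}{a_\ell}+\omega_{\ell,q,t}\Big),$$

$$f_i(x)=\tfrac12\|x\|^2-(P+W_i)(Y(x)).$$

Let $J_\ell(x)$ be the Jacobian of $Y_\ell$ with respect to $x_\ell/a_\ell$. Its rows have disjoint supports, with entries $\sqrt{2/k}\cos(\cdot)$. Hence

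$$\|J_\ell(x)\|\le\sqrt2,\qquad\|J_\ell(x)-J_\ell(x')\|\le\eta\|x_\ell-x'_\ell\|/a_\ell. \tag{7}$$

**Lemma 5.** (*Cancelling the Tilt*) Fix $v$. With probability at least $0.99$ over the phases, the following holds on $\mathcal A$. If $\|\nabla f(x)-v\|\le\eta a_D$, then $y=Y(x)$ satisfies

$$\|y_\ell-a_\ell^{-2}\nabla_\ell P(y)\|\le\tau\quad\text{for all }\ell. \tag{8}$$

**Lemma 6.** (*No Early Solutions*) On $\mathcal A$, condition (8) implies $z_w\ge2\beta$ for every child $w$ of the root.

**Lemma 7.** (*Hiding*) Fix $v$ and the phases, and let $B=1+\lfloor\tau^2n'/16\rfloor$. Suppose an algorithm makes fewer than $TB$ calls. With probability at least $0.99$, its output has $z_w<\tau$ at $Y(\hat x)$, where $w$ is the last child of the root.

Together, these lemmas show that such an algorithm reaches $\|\nabla f(\hat x)-v\|\le\eta a_D$ with probability at most $0.02/0.99$, conditionally on $\mathcal A$. This holds for every $v$. By averaging, for any given law of $v$ some fixed instance in $\mathcal A$ has success probability below $0.1$. It remains to check the assumptions and rescale.

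**Regularity.** By the chain rule, the Hessian of $P\circ Y$ has two parts. By Lemma 4 and (7), the first has blocks of norm at most $2A\rho^{|\ell-\ell'|}$. The second is block diagonal with norm at most $\eta A$. Thus $\|\nabla^2(P\circ Y)\|\le4A$. In the same way,

$$\|\nabla^2(W_i\circ Y)\|\le4A\sqrt{n'},\qquad\|\nabla(W_i\circ Y)\|\le2A\sqrt{n'}a_D. \tag{9}$$

Since $0\le P\le4M$, we also have $\operatorname{gap}(u)\le4M+\|u\|^2/2$.

To obtain $n\ge n'$ components, repeat each $f_i$ exactly $\lfloor n/n'\rfloor$ times. Multiply its term $(P+W_i)\circ Y$ by $n/(n'\lfloor n/n'\rfloor)\le2$, and let the remaining components be $\frac12\|x\|^2$. The average is unchanged, and each new oracle call can be simulated by at most one old call. All gradients are $20A\sqrt{n'}$-Lipschitz.

**Scaling.** Let $d_0=C_1\log^4X$ bound the dimension whenever $n'\le X^2$ and $T\le X$. Choose

$$n'=\min\Big\{n,\Big\lfloor\Big(\frac\kappa{180Ad_0}\Big)^2\Big\rfloor\Big\},\qquad X'=\frac{\eta^2X}{160AM\sqrt{n'}}.$$

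For large $C$, the hypotheses give $1\le n'\le X^2$ and $X'\ge1$. Let $D$ be the largest integer with $a_D^{-2}\le X'$. The choice of $M$ gives

$$(X')^{1-\alpha/2}\le(\rho^{-2D})^{1-\alpha/2}\le T\le MX'\le X.$$

Replace each component by $\mu R^2f_i(x/R)$, where $\mu=L/(20A\sqrt{n'})$ and $\mu R^2=\Delta/(8M)$. Assumption 1 then holds. So does Assumption 2, because

$$\mathbb E\operatorname{gap}(3v)\le\frac\Delta2+\frac{9\nu^2d_0}{2\mu}=\frac\Delta2+\frac{90Ad_0\sqrt{n'}}\kappa\Delta\le\Delta.$$

The squared gradient threshold becomes $(\mu R\eta a_D)^2=\epsilon X'a_D^2\ge\epsilon$. Finally,

$$TB-1\ge c_1n'(X')^{1-\alpha/2}\ge c_2\sqrt{n'}X^{1-\alpha/2}\ge c\min\{\sqrt n,\kappa\}X^{1-\alpha},$$

where the last step absorbs $d_0$ into $X^{\alpha/2}$. ∎

### 4.5 Proof of Lemmas 4–7

#### 4.5.1 Proof of Lemma 4

On $\mathcal A$ we have $|z_w|\le2$, so $0\le R_w\le3M$. Induction gives $0\le P_w\le3M+4M\rho^2\le4M$.

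The first two derivatives of $\pi$ are bounded independently of $m$. Hence the first two derivatives of each $G_w$ and $R_w$ are bounded in terms of $M$.

A term $\Gamma_wR_w$ with $|w|=h$ has one gate for each of the blocks $1,\dots,h$. Its factor $R_w$ involves only the blocks $h+1$ and $h+2$. A derivative of order at most two, in specified blocks, therefore changes at most two factors.

Sum the norms of these derivatives over all $w$ of length $h$, starting with the last letter. An undifferentiated gate contributes a factor of at most $1$, and a differentiated gate contributes a constant. The sum is thus bounded independently of $h$.

If the deepest differentiated block is $\ell'$, the sum vanishes for $h<\ell'-2$. The weights $\rho^{2h}$ in (6) then add up to $\mathcal O(a_{\ell'}^2)$, which proves the bounds for $P$.

The same argument applies to $W_i$. There the last gate and the inner product are treated as one factor, which is $\mathcal O(\sqrt{n'})$ together with its first two derivatives. ∎

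#### 4.5.2 Proof of Lemma 5

Independence of the phases gives

$$\mathbb E\|Y_\ell(v)\|^2=\frac{2Mm}{\eta^2k},\qquad\mathbb E\|J_\ell(v)J_\ell(v)^\top-I\|_F^2=\frac{Mm}{2k}.$$

By Markov's inequality, with probability at least $0.99$ both norms are at most $\eta$ for all $\ell$.

Fix $\ell$. Put $h=a_\ell^{-2}\nabla_\ell P(Y(x))$ and $e=(x_\ell-v_\ell)/a_\ell$. Then $\|h\|\le A$. Block $\ell$ of the hypothesis gives $\|e-J_\ell(x)^\top h\|\le\eta$, so $\|e\|\le2A$. By (7),

$$\|e-J_\ell(v)^\top h\|\le3A^2\eta,\qquad\|Y_\ell(x)-Y_\ell(v)-J_\ell(v)e\|\le2A^2\eta.$$

Therefore $\|Y_\ell(x)-h\|\le\eta+A\eta+3\sqrt2A^2\eta+2A^2\eta\le\tau$. ∎

#### 4.5.3 Proof of Lemma 6

We begin with an estimate in $\mathbb R^m$. Suppose that $\|u\|\in[1/2,2]$, $b\ge0$ and $\|y-b\,\pi'(y)u\|\le\tau$. We claim that

$$z:=\langle u,\pi(y)\rangle\ge\frac{\min\{b,1\}}{32}-2\tau. \tag{10}$$

Put $q=\sqrt{1+\|y\|^2}$, so that $\pi'(y)=(I-\pi(y)\pi(y)^\top)/q$. Then $\|y\|^2\le\tau\|y\|+2b$, which gives $q^2\le2+4b$. Taking the inner product of the hypothesis with $u$ gives

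$$z\ge\frac{b(\|u\|^2-z^2)}{2+4b}-2\tau.$$

In particular $z\ge-2\tau$. If $z>1/4$, then (10) is clear. Otherwise $\|u\|^2-z^2\ge3/16$, and (10) follows from $b/(2+4b)\ge\min\{b,1\}/6$.

We now show that if an inner node $w$ has $\Gamma_w=1$, then $z_{wj}\ge2\beta$ for all $j$. The case of the root is the lemma. We use induction from the bottom of the tree.

Suppose that $j$ is the first index with $z:=z_{wj}<2\beta$. Then $U_{wj}=1$. Put $\ell=|w|+1$ and write

$$P=\sum_{|w'|<|w|}\rho^{2|w'|}\Gamma_{w'}R_{w'}+a_\ell^2\sum_{|w'|=|w|}\Gamma_{w'}P_{w'}.$$

None of the factors $\Gamma_{w'}$ here depends on $y_\ell$. At length $|w|$, only $\Gamma_w$ is nonzero. The first sum therefore depends on $y_\ell$ only through a nonnegative multiple of $E_w$. Inside $P_w$, the terms of the children after $j$ are nondecreasing in $z$. It follows that $a_\ell^{-2}\nabla_{y_{wj}}P=b\,\pi'(y_{wj})u_{wj}$, where

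$$b\ge\psi'(z)+\lambda G_{wj}E_{wj}-\chi'(z)\big(\lambda E_{wj}(z+2)+\rho^2P_{wj}\big).$$

The subtracted term is at most $(2/\beta)\cdot8\lambda=1/2$. There are two cases.

- If $z\ge2\tau$, then $\psi'(z)=1$ and $b\ge1/2$. By (8) and (10), $z\ge1/64-2\tau>2\beta$, a contradiction.
- If $z<2\tau$, then $\chi'(z)=0$ and $G_{wj}=\Gamma_{wj}=1$. So $E_{wj}=1$, by induction or because $wj$ is a leaf. Thus $b\ge\lambda$, and $z\ge\lambda/32-2\tau=2\tau$, again a contradiction. ∎

#### 4.5.4 Proof of Lemma 7

List the non-root nodes in post-order, with children from left to right before their parent. In $P+W_i$, the vectors belonging to $w$ occur only in $\psi(z_w)$, in $\chi(z_w)$, and in one further factor. That factor is $z_w+2$ for an inner node, and $\sqrt{n'}\langle u_{w,i},\pi(y_w)\rangle+2$ for a leaf.

Unless $w$ is first in the list, this factor is multiplied by $\chi(z_{w^-})$, where $w^-$ is the predecessor of $w$.

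- For an inner node, $w^-$ is its last child, which occurs in $E_w$.
- For a leaf $w=w'j1\cdots1$ with $j\ge2$, the predecessor is the $(j-1)$-th child of $w'$, which occurs in $\Gamma_w$.

Pad the run so that the output is query number $TB$. Divide the queries into $T$ stages of length $B$, and let $w_t$ be the $t$-th leaf.

We simulate the oracle as follows. In stage $t$, replace $\psi(z_w)$ and $\chi(z_w)$ by zero for every $w$ at or after $w_t$. An answer for component $i$ then depends only on $u_{w_t,i}$ and on the vectors of nodes before $w_t$. If the query has $z_w<\tau$ for all $w$ at or after $w_t$, the simulated and true components agree near the query. It suffices to show that every query of the simulated run has this property with probability at least $0.99$.

Fix a query in stage $t$. For $w$ after $w_t$, the vector $u_w$ is independent of the query. Since $\|\pi\|\le1$, we get $\mathbb P(z_w\ge\tau)\le e^{-m\tau^2/2}$.

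For $w=w_t$, at most $B-1$ of the vectors $u_{w,i}$ have been requested so far. Listed in order of first request, they are independent $\mathcal N(0,I_m/m)$ vectors. Except with probability $2Be^{-m/4}$, each partial sum of $q\le B-1$ of them has norm at most $2\sqrt q$. They then contribute at most $2\sqrt{(B-1)/n'}\le\tau/2$ to $z_w$. The contribution of the other vectors is conditionally a centered Gaussian of variance at most $1/m$.

The tree has at most $2T$ nodes, so the total failure probability is at most

$$2T^2Be^{-m\tau^2/8}+2TBe^{-m/4}.$$

This is below $0.01$ for large $C_0$. The last child of the root is the final node of the list, so the output satisfies the claim. ∎

## 5 Online Variant

Now $n$ may be infinite. The algorithm draws independent indices, and it may evaluate a drawn component at two points.

**Assumption 3.** (*Variance*) $\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

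**Algorithm 2** Walk-SVRG Online

Run Algorithm 1, replacing its single full gradient by an average of $1+\lceil4\sigma^2N/(L\Delta)\rceil$ sampled gradients at $x_0$.

**Theorem 3.** (*Online Complexity*) Suppose that Assumptions 1–3 hold.

- **Upper Bound.** Algorithm 2 returns an $\epsilon$-accurate point with probability at least $1-4p$. Its number of *SFO* calls is
$$\mathcal O\Big(\frac{\Lambda\sigma^2}{p\epsilon}+p^{-4}\Lambda^6(1+\kappa\sqrt d)\frac{L\Delta}\epsilon\Big).$$
The informed version replaces $\sqrt d$ by $1$.
- **Lower Bound.** Theorem 2 holds in the online setting with $\sqrt n$ replaced by $\sigma/\sqrt\epsilon$.

### 5.1 Proof of Theorem 3

The initial error satisfies $\mathbb Ee_0^2\le L\Delta/(4N)$, so (3) still gives Lemma 2. The rest of the proof of Theorem 1 is unchanged. This part uses Assumption 3 only at $x_0$.

For the lower bound, sample uniformly from the $n'$ rescaled components of Section 4.4. By (9) and the maximality of $D$, their variance is at most

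$$4A^2n'(\mu Ra_D)^2\le C_2n'\epsilon,\qquad C_2=\frac{4A^2}{\eta^2\rho^2}.$$

The variance is zero when $n'=1$. In the choice of $n'$, replace $n$ by $\max\{1,\lfloor\sigma^2/(C_2\epsilon)\rfloor\}$. Then Assumption 3 holds. Every online algorithm can be simulated with the finite-sum oracle, so the proof of Theorem 2 applies. ∎

## 6 Conclusion

Under a Gaussian tilt, the factor $\sqrt n$ in the complexity of fully non-convex composite optimization is replaced by essentially $\min\{\sqrt n,L\Delta/\nu^2\}$. For every fixed noise level and dimension, the online rate improves from $\epsilon^{-3/2}$ to $\tilde{\mathcal O}(\epsilon^{-1})$. Non-convexity of the regularizer affects neither bound.

Three gaps remain. The upper and lower bounds differ by an arbitrarily small power of $X$. When $v$ is unknown, the upper bound has an additional factor $\sqrt d$. Finally, our guarantee holds with a prescribed probability, at a cost polynomial in $1/p$, and we have not proved it in expectation.
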